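# Approximate Maximum Inner Product Search over Sparse Nonnegative Vectors without a Similarity Promise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study $c$-approximate maximum inner product search over $n$ vectors in $\mathbb R^d$, where data points and queries are nonnegative and have at most $s$ nonzero entries. The guarantee for the SOSIA index of Zhao et al. requires the best inner product to be a fixed fraction of the $\ell_1$ norms. It holds with constant probability, and the worst-case query time is $O(n\log n+s)$. We remove the similarity assumption and reduce the exponent of the query time. Up to factors polynomial in $s$, $1/c$ and $\log(nd)$, our index returns an approximate top $k$ in time $kn^\rho$ with space $n^{1+\rho}$, where**

$$\rho=1-\frac{\ln(1/c)}{\ln C+2\ln\ln C+14},\qquad C=\max\Big\{e,\ \frac1c,\ \frac{s}{\ln n}\Big\}.$$

**For any fixed dataset, the index is correct on all queries simultaneously with high probability. We also give a trade-off for every space bound $n^{1+\delta}$. For fixed $\delta>0$, its saving in the query exponent is optimal within a factor $1+o(1)$ among indexes made of data-independent sorted lists. This lower bound holds as $s/\ln n\to\infty$, for $c$ bounded away from $1$ and $1/c\le(s/\ln n)^{1-\Omega(1)}$.**

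***Index Terms*—Maximum Inner Product Search, Sparse Vectors, Inverted Indexes, Time–Space Trade-offs**

## I. Introduction

Learned retrieval models such as SPLADE [14] represent a text by a nonnegative vector with few nonzero entries. Retrieval then becomes *maximum inner product search* (MIPS): given a query $q$, find the point $x^*$ of a dataset $\mathcal D$ that maximizes $q^\top x$. In the approximate problem, $c$-AMIPS, any point with $q^\top x\ge c\cdot q^\top x^*$ is accepted. Throughout, $n=|\mathcal D|$, $t=1/c$, and $s$ bounds the number of nonzero entries.

Zhao et al. [21] proposed SOSIA, which rounds vectors with entries in $[0,1]$ to random sets and indexes the sets by MinHash. Their main theorem gives a $c^2$-approximation with probability at least $1/2-1/e$, provided that

$$q^\top x^*\ge\gamma(\|q\|_1+\|x^*\|_1)\tag{1}$$

for a parameter $\gamma$ fixed at indexing time. The index has size $O(n\log n)$, and the query time is $O(n\log n+s)$.

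Condition (1) is restrictive because sparse vectors are often nearly orthogonal. The stronger hashing methods for sets [1], [11] also have exponents that depend on a similarity threshold. Much less is known without such a promise. Linear sketches save a factor of about $t^2$ over a scan [2]. Chen's algorithm [10] saves a power of $n$, but it needs all queries in advance and its exponent depends on the dimension.

Real weights are the main obstacle. An inner product may come from one coordinate, from many tiny contributions, or from a mixture of scales. Treating the scales separately loses logarithmic factors in $c$. Rounding to sets can leave a similarity as small as about $1/s$. The Chosen Path exponent [11] is then about $1-\ln t/\ln(ts)$, which tends to $1$ for fixed $c$ even when $s=\Theta(\log n)$.

We propose the *sampled-monomial index* (SMI), which keeps the weights unrounded. It samples the coordinates and builds a sorted inverted list for each degree-$h$ monomial in the sampled coordinates. If an inner product is concentrated on few coordinates, the front of one list is likely to contain an answer. If it is spread out, the monomials preserve its $h$-th power, which turns the gap $c$ into nearly $c^h$. Our contributions are as follows.

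- **No similarity promise.** For arbitrary nonnegative sparse vectors, SMI answers top-$k$ queries in worst-case time $\tilde O(kn^\rho)$ with space $\tilde O(n^{1+\rho})$, for the $\rho$ in the abstract. Here $\tilde O$ hides factors polynomial in $s$, $t$ and $\log(nd)$. For a fixed dataset, it is correct on all queries with probability at least $1-n^{-2}$ (Theorems 1 and 2).
- **A trade-off and a matching lower bound.** We give a query exponent for every space bound $\tilde O(n^{1+\delta})$, with separate sparsities for data and queries. In the asymptotic range specified in Theorem 3, no data-independent sorted-list index improves its saving by more than a factor $1+o(1)$.
- **A faster batch algorithm.** Answering queries one at a time with SMI improves the running time of [10] for nonnegative vectors, using randomization in place of fast matrix multiplication (Corollary 1).

TABLE I: Time per query for $k=1$ and $t=(s/\ln n)^\alpha$, with $\alpha\in(0,1]$ fixed, $s=\omega(\ln n)$ and $d=n^{o(1)}$.

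| Method | Requirements | Time per query |
|---|---|---|
| SOSIA [21] | nonnegative, promise (1) | $n^{1+o(1)}$ |
| Linear sketches [2] | maximizes $\lvert q^\top x\rvert$ | $n^{1-o(1)}$ |
| Chen [10] | nonnegative, $d=s$, batch of $n$ queries | $n^{1-0.31\alpha/(1+0.155\alpha)+o(1)}$ |
| SMI | nonnegative | $n^{1-\alpha+o(1)}$ |

SMI uses more space than SOSIA, and promise-based methods can be faster when a strong promise holds. Our results are theoretical, and we have not optimized the hidden factors.

Section II discusses earlier work, and Section III fixes definitions. Section IV describes SMI, and Section V analyzes it. Section VI proves the lower bound, and Section VII concludes.

## II. Related Work

### A. Maximum Inner Product Search over Dense Datasets

MIPS is commonly reduced to near neighbor search [17], for which optimal hashing trade-offs are known [4]. These exponents approach $1$ as the normalized optimum approaches $0$. Ahle, Pagh, Razenshteyn and Silvestri [2] avoid a threshold and approximate $\max_x|q^\top x|$ in query time about $dc^2n$.

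Chen [10] considers a batch of $n$ queries with $\omega(\log n)<d<n^{o(1)}$ and $t=(d/\log n)^\alpha$. His deterministic algorithm applies to nonnegative real vectors and takes total time $n^{2-0.31\alpha/(1+0.155\alpha)+o(1)}$. The constant $0.31$ is a bound on the dual exponent of matrix multiplication. Even if it is replaced by the largest possible value $1$, the formula saves only $\alpha/(1+\alpha/2)<\alpha$. Chen also shows that, under the Strong Exponential Time Hypothesis, truly subquadratic time is impossible when $\alpha=o(1)$.

We take from Valiant [18] and Chen [10] the idea of amplifying a gap by expanding a power of the inner product into monomials.

### B. Maximum Inner Product Search over Sparse Datasets

Practical methods use pruned inverted lists [7], sketches [8], clustered lists [9] or graphs [16]. To our knowledge, none has a worst-case sublinear bound together with a multiplicative guarantee on arbitrary inputs.

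For binary vectors with similarity threshold $\gamma$, Chosen Path [11] has exponent $1-\ln t/\ln(t/\gamma)$. Ahle and Knudsen [1] improve this with supermajority filters, and Andoni, Jiang and Zharkov [3] give data-dependent improvements for approximate orthogonal vectors. For binary vectors, the first-order term of our exponent can be assembled from Chosen Path and the sampling of small subsets. We regard that case as implicit in [11]. The new upper bound is for arbitrary nonnegative weights, with no loss in $c$.

Several components of SMI have precedents. Indexing by sampled tuples of coordinates is the principle of Chosen Path. Wedge sampling [12] and diamond sampling [5] select points according to the first and second powers of the inner product. Dividing a weight by a uniform variable is priority sampling [13]. Merging sorted coordinate lists with a heap is the search procedure of Greedy-MIPS [20].

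Our lower bound follows the approach of [1], [4], which combines hypercontractivity with Hölder's inequality. We prove the inequality needed for nested sparse sets, and we extend the argument to lists that are read adaptively.

## III. Preliminaries

TABLE II: Notation.

| Notation | Description |
|---|---|
| $\mathcal D$, $n$ | The dataset and its size, $n\ge3$ |
| $s_x$, $s_q$, $s$ | Sparsity bounds for data and queries, and their maximum |
| $c$, $t$ | The approximation ratio and its reciprocal |
| $h$, $1/b$ | The monomial degree and the sampling rate |
| $\operatorname{supp}(v)$ | The set of nonzero coordinates of $v$ |

### A. Problem Definition

All vectors lie in $\mathbb R_{\ge0}^d$. Data points have at most $s_x$ nonzero entries, queries have at most $s_q$, and $s\le d$. The magnitudes of the entries are unrestricted.

**Definition 1 ($(c,k)$-AMIPS).** *Let $0<c<1$ and $1\le k\le n$. Let $x_1^*,x_2^*,\dots$ be the points of $\mathcal D$ in nonincreasing order of inner product with $q$. A correct answer consists of $k$ distinct points $x_1,\dots,x_k\in\mathcal D$ with $q^\top x_i\ge c\cdot q^\top x_i^*$ for every $i$.*

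**Definition 2 (Serving a point).** *For a query $q$, a set $V\subseteq\mathcal D$ serves $x\in\mathcal D$ if $x\in V$, or if $V$ contains $k$ points $x'$ with $q^\top x'\ge c\cdot q^\top x$.*

If $V$ serves every point, then its best $k$ points are a correct answer. Indeed, either $x_1^*,\dots,x_i^*$ all lie in $V$, or some $x_j^*$ with $j\le i$ is missing. In the second case, $V$ has $k$ points of value at least $c\cdot q^\top x_j^*\ge c\cdot q^\top x_i^*$.

Real arithmetic, comparisons and drawing a uniform real each take unit time.

### B. Uniform Guarantees

We use two standard facts. Our families of events are semialgebraic, so the measurability condition of [6] holds.

**Fact 1 ([6]).** *Suppose every event in a family has probability greater than $\pi$. Let $m\ge8/\pi$, and suppose the family induces at most $\Pi$ subsets on any $2m$ outcomes. Then $m$ independent outcomes hit every event, except with probability at most $2\Pi\,2^{-\pi m/2}$.*

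**Fact 2 ([15], [19]).** *Any $P\ge s$ real polynomials of degree at most $h$ in $s$ variables realize at most $(8ehP/s)^s$ sign patterns in $\{-,0,+\}^P$.*

## IV. The SMI Framework

The index has two free parameters: an integer $h$ with $1\le h\le\ln n$, and a real $\varepsilon$ with $1/(6\ln n)\le\varepsilon\le1/6$. They are chosen in Section V-C. Put

$$b=\max\{1,\lfloor\varepsilon t/28\rfloor\},\qquad L=\begin{cases}1&b=1,\\1-3\varepsilon&b>1,\end{cases}\qquad R(r)=\Big(e+\frac{er}{bh}\Big)^h.\tag{2}$$

### A. The Sampled-Monomial Transformation

A *monomial* is a vector $a$ of $d$ nonnegative integers with sum $h$. Write $x^a=\prod_{j\in\operatorname{supp}(a)}x_j^{a_j}$ and $M(a)=h!/\prod_ja_j!$. The multinomial theorem gives

$$(q^\top x)^h=\sum_aM(a)\,q^ax^a,\tag{3}$$

and all terms are nonnegative.

Draw $Z\subseteq\{1,\dots,d\}$ by keeping each coordinate independently with probability $1/b$. The transformation maps a vector $v$ to the set

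$$S(v)=\{a:\operatorname{supp}(a)\subseteq Z\cap\operatorname{supp}(v)\}.$$

Define

$$F_a(q,x)=b^{|\operatorname{supp}(a)|}M(a)\,q^ax^a,\qquad Y(q,x)=\sum_{a\in S(q)\cap S(x)}F_a(q,x).$$

**Example 1.** *Let $h=b=2$, $q=(1,2,0,1)$, $x=(3,1,4,2)$ and $Z=\{1,2,3\}$. The common monomials are $(2,0,0,0)$, $(1,1,0,0)$ and $(0,2,0,0)$. They give $Y(q,x)=18+48+8=74$. The average of $Y(q,x)$ over all choices of $Z$ is $49=(q^\top x)^2$.*

**Lemma 1.** *We have $\mathrm E[Y(q,x)]=(q^\top x)^h$. If $v$ has at most $r$ nonzero entries, where $r\ge1$, then $\mathrm E|S(v)|\le R(r)$.*

Unbiasedness alone is insufficient, since a few large coordinates can make the mean depend on very rare samples. The next lemma shows that in this situation a single term already certifies a good answer.

**Lemma 2.** *Let $I=q^\top x>0$. At least one of the following holds.*

1. *Some coordinate has $q_jx_j\ge cI$.*
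2. *With probability at least $1/2$, some $a\in S(q)\cap S(x)$ has $M(a)q^ax^a\ge(cI)^h$.*
3. *With probability at least $\varepsilon/2$, we have $Y(q,x)\ge(LI)^h$.*

Both lemmas are proved in Section V-A.

### B. Indexing in SMI

For a sufficiently large absolute constant $K$, set

$$N_x=\Big\lceil\frac{32R(s_x)}\varepsilon\Big\rceil,\quad N_q=\Big\lceil\frac{32R(s_q)}\varepsilon\Big\rceil,\quad T=\Big\lceil\frac{16n(c/L)^h}\varepsilon\Big\rceil,\quad m=\Big\lceil\frac{Ksh\ln(nd)}\varepsilon\Big\rceil.\tag{4}$$

SMI consists of an ordinary inverted index and $m$ independent copies of a monomial index. Ties are broken by fixed orders on points and monomials.

**Algorithm 1: Indexing in SMI**

1. For each coordinate $j$, list the points with $x_j>0$ in nonincreasing order of $x_j$.
2. Independently for each of the $m$ copies:
   - Draw $Z$, and draw an independent uniform $\xi_a\in(0,1)$ for each monomial $a$.
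   - For each $x\in\mathcal D$ with $|S(x)|\le N_x$, insert $x$ into the list of every $a\in S(x)$.
   - Sort the list of $a$ in nonincreasing order of $x^a$.

Only nonempty lists are stored. Each random variable is drawn and saved when it is first needed.

### C. Search in SMI

For a query $q$, the *score* of the entry $x$ in the list of $a$ is $F_a(q,x)/\xi_a$. Within one list, the score is a fixed multiple of $x^a$. The lists are therefore already sorted by score and can be merged with a heap.

**Algorithm 2: Search in SMI**

1. Let $V_0$ contain $k$ fixed data points and the first $k$ entries of the coordinate list of each $j\in\operatorname{supp}(q)$.
2. For each copy $i=1,\dots,m$, start with $V_i=\varnothing$. If $|S(q)|\le N_q$ in that copy:
   - Add to $V_i$ the first $k$ entries of the list of each $a\in S(q)$.
   - Merge the lists of all $a\in S(q)$ in nonincreasing order of score, and add the first $kN_q+T$ entries to $V_i$.
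3. Compute the exact inner products on $V_0\cup\dots\cup V_m$ and return the best $k$ points.

A list or merge with fewer entries than requested is read in full. The three kinds of reads correspond to the three cases of Lemma 2. The algorithm does not need to know which case applies, and it does not guess the optimum.

**Lemma 3.** *For each fixed query $q$, point $x\in\mathcal D$ and copy $i$, the set $V_0\cup V_i$ serves $x$ with probability greater than $\varepsilon/8$.*

## V. Theoretical Analysis

We prove the three lemmas, then correctness, and finally the time and space bounds.

### A. Proofs of the Lemmas

*Proof of Lemma 1.* A monomial $a$ has $\operatorname{supp}(a)\subseteq Z$ with probability $b^{-|\operatorname{supp}(a)|}$. The first claim follows from (3).

For the second claim, $\mathrm E|S(v)|$ is at most the coefficient of $z^h$ in $\big(1+\frac{z}{b(1-z)}\big)^r$. This series has nonnegative coefficients. Hence, for $0<z<1$,

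$$\mathrm E|S(v)|\le z^{-h}\exp\Big(\frac{rz}{b(1-z)}\Big).$$

Taking $z=bh/(bh+r)$ gives $R(r)$. □

*Proof of Lemma 2.* If $b=1$, then $Y(q,x)=I^h$ and case 3 holds. Assume $b>1$, so that $\varepsilon/b\ge28c$, and assume that case 1 fails. The numbers $p_j=q_jx_j/I$ then sum to $1$ and are all less than $c$.

Let the *head* consist of the coordinates of the $bh$ largest positive $p_j$, or of all positive $p_j$ if there are fewer. The other coordinates with $p_j>0$ form the *tail*. Let $H$ be the sum of $p_j$ over the head.

*Suppose $H>\varepsilon$.* Let $X$ be the sum of $p_j$ over the head coordinates in $Z$. Then

$$\mathrm E[X]=H/b\ge28c,\qquad\mathrm{Var}[X]\le cH/b.$$

By Chebyshev's inequality, $\Pr[X<H/(2b)]\le4cb/H\le1/7$. The expected number of sampled head coordinates is at most $h$, so this number exceeds $4h$ with probability at most $1/4$.

Thus, with probability greater than $1/2$, we have $X\ge14c$ and $X$ has at most $4h$ summands. The expansion of $X^h$ then has at most $\binom{5h}{h}\le(5e)^h<14^h$ terms $M(a)p^a$. One of them is at least $c^h$. Its monomial lies in $S(q)\cap S(x)$, so case 2 holds.

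*Suppose $H\le\varepsilon$.* Since $H<1$, the head has exactly $bh$ coordinates. Every tail coordinate therefore has $p_j\le\varepsilon/(bh)$. For $j$ in the tail, put $u_j=bp_j\mathbf 1[j\in Z]$, and let $X=\sum_ju_j$. Then

$$0\le u_j\le\varepsilon/h,\qquad\mathrm E[X]\ge1-\varepsilon,\qquad\mathrm{Var}[X]\le b\sum_{j\in\text{tail}}p_j^2\le\varepsilon.$$

Cantelli's inequality gives $\Pr[X\ge1-2\varepsilon]\ge\varepsilon^2/(\varepsilon+\varepsilon^2)\ge\varepsilon/2$.

On this event, keep in $Y(q,x)$ only the monomials made of $h$ distinct tail coordinates. This gives

$$\frac{Y(q,x)}{I^h}\ge\sum_{(j_1,\dots,j_h)\text{ distinct}}u_{j_1}\cdots u_{j_h}\ge(X-\varepsilon)^h\ge(1-3\varepsilon)^h.$$

For the middle inequality, sum over one index at a time. The indices already used remove at most $h\cdot\varepsilon/h$ from $X$. Hence case 3 holds. □

*Proof of Lemma 3.* Put $I=q^\top x$. If $I=0$, the $k$ fixed points serve $x$. Otherwise, call $x'$ *good* if $q^\top x'\ge cI$, and apply Lemma 2.

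In case 1, every point before $x$ in the list of coordinate $j$ is good. The first $k$ entries of that list therefore serve $x$.

For the other cases, Lemma 1 and Markov's inequality give

$$\Pr\big[|S(q)|>N_q\text{ or }|S(x)|>N_x\big]\le\varepsilon/16.\tag{5}$$

Outside this event, the copy stores $x$ and is searched by $q$.

In case 2, let $a$ be the monomial given by the lemma. By (3), every $x'$ before $x$ in its list satisfies

$$(q^\top x')^h\ge M(a)q^a(x')^a\ge M(a)q^ax^a\ge(cI)^h.$$

So the first $k$ entries serve $x$ with probability at least $1/2-\varepsilon/16>\varepsilon/8$.

In case 3, put $\theta=(LI)^h$ and consider two events.

- **E1:** Some $a\in S(q)\cap S(x)$ has $F_a(q,x)/\xi_a\ge\theta$.
- **E2:** In the lists of $S(q)$, fewer than $T$ entries of score at least $\theta$ belong to points that are not good.

Given $Z$, event E1 fails with probability

$$\prod_{a\in S(q)\cap S(x)}\max\{0,\,1-F_a(q,x)/\theta\}\le e^{-Y(q,x)/\theta}.$$

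Hence $\Pr[\text{E1}]\ge(1-1/e)\varepsilon/2>\varepsilon/4$.

Given $Z$, the entry $x'$ in the list of $a$ has score at least $\theta$ with probability at most $F_a(q,x')/\theta$. By Lemma 1, the count in E2 has expectation at most $n(cI)^h/\theta=n(c/L)^h$. So E2 fails with probability at most $\varepsilon/16$.

With probability greater than $\varepsilon/8$, both E1 and E2 hold and the event in (5) does not. Suppose that this happens and the merge does not reach $x$. Then it reads $kN_q+T$ entries, all of score at least $\theta$. More than $kN_q$ of them belong to good points. A point occurs at most once in each of the at most $N_q$ lists, so at least $k$ distinct good points are read. □

### B. Theoretical Guarantee of SMI

**Theorem 1.** *Fix a nonnegative $s_x$-sparse dataset, a ratio $c\in(0,1)$ and $k\le n$. With probability at least $1-n^{-2}$ over Algorithm 1, Algorithm 2 returns a correct $(c,k)$-AMIPS answer for every nonnegative $s_q$-sparse query.*

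*Proof.* An outcome of one copy is a pair $(Z,\xi)$. For each query $q$ and each $x\in\mathcal D$, let $E_{q,x}$ be the set of outcomes for which $V_0\cup V_i$ serves $x$. By Lemma 3, each of these events has probability greater than $\varepsilon/8$. It suffices to show that the $m$ copies hit all of them.

Fix $2m$ outcomes. There are $n$ choices for $x$ and at most $(d+1)^s$ choices for $\operatorname{supp}(q)$. Fix these as well. This determines $V_0$ and the set $S(q)$ in each outcome.

In each outcome, the lists of $S(q)$ have at most $ns^h$ entries in total. The set $V_i$ is determined by the signs of the pairwise differences of their scores. Whether $x$ is served depends in addition on the signs of the $n$ linear forms $q^\top x'-c\cdot q^\top x$.

Altogether there are at most $P=2mn^2s^{2h}+n$ polynomials, each of degree at most $h$ in the nonzero entries of $q$. By Fact 2, the events induce at most

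$$\Pi=n(d+1)^s(8ehP)^s$$

subsets of the $2m$ outcomes. Thus $\ln\Pi=O(sh\ln(nd)+s\ln m)$.

By (4), we have $\varepsilon m\ge Ksh\ln(nd)$ and $\ln m=O(\ln K+\ln(nd))$. For a large enough $K$, Fact 1 bounds the failure probability by $2\Pi\,2^{-\varepsilon m/16}\le n^{-2}$. □

In particular, queries may depend on earlier answers or on the index itself.

### C. Query Time and Space Consumption

For $C\ge e$, write $\lambda(C)=\ln C+2\ln\ln C+10$.

**Theorem 2.** *For nonnegative sparse vectors and any $c\in(0,1)$, the guarantee of Theorem 1 can be achieved with either of the following worst-case costs.*

*(a) Let $C=\max\{e,t,s/\ln n\}$ and $\rho=1-\ln t/(\lambda(C)+4)$. The space and indexing time are $\tilde O(n^{1+\rho})$, and the query time is $\tilde O(kn^\rho)$.*

*(b) For $\delta>0$, let*

$$C_q=\max\Big\{e,t,\frac{s_q}{\ln n}\Big\},\qquad C_x=\max\Big\{e,t,\frac{s_x}{\delta\ln n}\Big\},\qquad\Lambda=\ln\min\{C_q,C_x\}.$$

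*The space and indexing time are $\tilde O(n^{1+\delta})$, and the query time is $\tilde O(kn^{1-\beta})$, where*

$$\beta=\Big(1-\frac1{5\Lambda}\Big)\min\Big\{\frac{\ln t}{\lambda(C_q)},\ \frac{\delta\ln t}{\lambda(C_x)-\ln t}\Big\}.\tag{6}$$

*Proof.* Keep the lists and their dictionary in balanced search trees. A query first discards the coordinates that no data point uses. This changes no inner product, and it means that the query needs no new random variables.

The size $|S(v)|$ is computed from $|Z\cap\operatorname{supp}(v)|$ before any monomial is enumerated. Since $m$ and $1/\varepsilon$ are $\tilde O(1)$, storing a point costs $\tilde O(R(s_x))$ time and space. A query costs

$$\tilde O\big(kR(s_q)+n(c/L)^h\big).\tag{7}$$

We prove (b) first. Set $\varepsilon=1/(6\Lambda)$ and

$$h_q=\frac{\ln n}{\lambda(C_q)},\qquad h_x=\frac{\delta\ln n}{\lambda(C_x)-\ln t},\qquad\bar h=\min\{h_q,h_x\},\qquad h=\lfloor\bar h\rfloor.$$

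If $h=0$, a linear scan suffices, because $n\le tnc^{\bar h}\le tn^{1-\beta}$. Otherwise $\Lambda\le\lambda(C_q)\le\ln n$, so $h$ and $\varepsilon$ lie in their permitted ranges.

*Number of monomials.* Let $C'\ge\max\{e^\Lambda,t\}$, $y\ge h$ and $r/y\le C'\lambda(C')$. From (2) we have $b\ge t/(336\Lambda)$, and also $\lambda(C')\le13\ln C'$. Hence

$$e+\frac{er}{by}\le337e\,\frac{C'\lambda(C')\ln C'}t\le e^{10}\,\frac{C'\ln^2C'}t=\frac{e^{\lambda(C')}}t.$$

The function $y\mapsto(e+er/(by))^y$ is increasing, so

$$R(r)\le\exp\big(y(\lambda(C')-\ln t)\big).\tag{8}$$

Taking $(r,y,C')=(s_x,h_x,C_x)$ gives $R(s_x)\le n^\delta$. Taking $(s_q,h_q,C_q)$ gives $R(s_q)\le nc^{h_q}\le n^{1-\beta}$.

*Length of the merge.* If $b>1$, then $t\ge336$ and $\ln t>5$. In that case $1/L\le e^{6\varepsilon}=e^{1/\Lambda}\le t^{1/(5\Lambda)}$. The bound $1/L\le t^{1/(5\Lambda)}$ also holds when $b=1$. Therefore

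$$n(c/L)^h\le tn\,c^{\bar h(1-1/(5\Lambda))}=tn^{1-\beta}.\tag{9}$$

Together with (7), this proves (b).

For (a), take $\Lambda=\ln C$ and $\bar h=\ln n/\lambda(C)$, and define $\varepsilon$ and $h$ from them as before. By (8), $R(s)\le nc^{\bar h}\le n^\rho$. Since $\lambda(C)+4\le17\Lambda$, we have

$$\frac{1-1/(5\Lambda)}{\lambda(C)}\ge\frac1{\lambda(C)+4}.$$

The inequality in (9) now gives $n(c/L)^h\le tn^\rho$. □

**Remark 1.** *The lists that contain a point do not depend on the other points. An insertion or deletion therefore costs $\tilde O(n^\rho)$ in (a) and $\tilde O(n^\delta)$ in (b), where $n$ bounds the dataset size. Theorem 1 applies to each version of the dataset, provided the updates are independent of the index's randomness.*

**Corollary 1.** *Let $\omega(\ln n)\le d\le n^{o(1)}$, and let $1/c=(d/\ln n)^\alpha$ for a fixed $\alpha\in(0,1]$. Given $n$ data points and $n$ queries in $\mathbb R_{\ge0}^d$, one can find a $c$-AMIPS answer to every query in total time $n^{2-\alpha+o(1)}$, with probability at least $1-n^{-2}$.*

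*Proof.* Apply Theorem 2(a) with $s=d$. Then $\rho=1-\alpha+o(1)$, and all hidden factors are $n^{o(1)}$. □

## VI. A Matching Lower Bound

### A. Model and Statement

**Definition 3 (Sorted-list index).** *Each data point receives an independent uniform label in $[0,1]$. Before seeing the data, the index draws a countable family of lists. Each list has a rule that admits labeled points and a key that orders them, with ties broken by label. The query algorithm repeatedly and adaptively chooses a list and reads its next entry. A read returns the whole point or reports that the list is exhausted. Reads are the only access to the data, all other computation is free, and the output must be a point that was read.*

SMI is such an index when its ties are broken by label. The model also includes the list-of-points model [4], MinHash tables, and the filters of [1], [11]. It does not include proximity graphs, stored block summaries, or partitions learned from the data.

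**Theorem 3.** *Fix $\delta>0$, $\kappa\ge1$ and $c_0,\alpha_0\in(0,1)$. With $C_q$ and $C_x$ as in Theorem 2, suppose that $n$ and $C_q$ are sufficiently large, that $d\ge2ts$, and that*

$$C_q^{1/\kappa}\le C_x\le C_q^\kappa,\qquad1/c_0\le t\le\min\{C_q,C_x\}^{\alpha_0}.$$

*Consider a sorted-list index that admits each vector to at most $n^\delta$ lists in expectation. Suppose it solves $c$-AMIPS with probability at least $1/10$ on every binary input with sparsities $s_x$ and $s_q$. Then its worst-case number of reads is at least*

$$\frac{n^{1-(1+o(1))\beta^*}}{(\ln n)^{O(1)}},\qquad\beta^*=\min\Big\{\frac{\ln t}{\ln C_q},\ \frac{\delta\ln t}{\ln(C_x/t)}\Big\},$$

*where $o(1)\to0$ as $C_q\to\infty$.*

In this range, (6) gives $\beta=(1-o(1))\beta^*$, so the exponents match. The first term of $\beta^*$ does not involve $\delta$. Thus no polynomial space bound improves the saving in Theorem 2(a) to first order within this model.

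### B. An Inequality for Nested Sets

**Lemma 4.** *Let $\tau>1$, $W=1/\tau$, $\sigma,\sigma'\in(0,1)$ and $\nu=\sigma\sigma'/16$. Suppose that*

$$0<w\le\nu W,\qquad(\nu^2/w)^\sigma\ge\tau(1+\nu).\tag{10}$$

*Let $y,z$ be binary vectors whose coordinate pairs are independent, with $y_j\le z_j$, $\Pr[y_j=1]=w$ and $\Pr[z_j=1]=W$. For all nonnegative functions $f$ and $g$,*

$$\mathrm E[f(y)g(z)]\le\|f\|_{1/(1-\sigma)}\,\|g\|_{1/(1-\sigma')},$$

*where the norms are taken under the laws of $y$ and $z$.*

*Proof.* It suffices to treat one coordinate. For the induction step, condition on the last pair, apply the induction hypothesis, and then apply the one-coordinate case to the two conditional norms.

Normalize $\mathrm Ef=\mathrm Eg=1$. Put $A=wf(1)$, $B=Wg(1)$ and $u=(A-w)/(1-w)$. Then $A,B\in[0,1]$, $f(0)=1-u$ and $w(f(1)-f(0))=u$. Since $y=1$ forces $z=1$,

$$\mathrm E[fg]=1-u+ug(1)=1+\tau u(B-W).\tag{11}$$

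*Case $A\le2\nu W$.* Jensen's inequality gives $\ln\|f\|_{1/(1-\sigma)}\ge\sigma\,\mathrm E[f\ln f]$. The last expectation is the relative entropy of Bernoulli$(A)$ from Bernoulli$(w)$. By Taylor's theorem, it is at least $(A-w)^2/(2\max\{A,w\})$. The same argument applies to $g$.

Put $\zeta=|A-w|\le2\nu W$ and $\zeta'=|B-W|$. The product of the norms is at least

$$1+\frac{\sigma\zeta^2}{4\nu W}+\frac{\sigma'\zeta'^2}{2(W+\zeta')},\tag{12}$$

while (11) is at most $1+2\tau\zeta\zeta'$. If $\zeta'\ge W$, the last term of (12) is at least $\sigma'\zeta'/4\ge4\nu\zeta'\ge2\tau\zeta\zeta'$. If $\zeta'<W$, the last two terms sum to at least

$$\tau\Big(\frac{\sigma\zeta^2}{4\nu}+\frac{\sigma'\zeta'^2}4\Big)\ge2\tau\zeta\zeta'\sqrt{\frac{\sigma\sigma'}{16\nu}}=2\tau\zeta\zeta'.$$

*Case $A>2\nu W$.* Here $0<u\le A$, so (11) is at most $1+(\tau-1)A$. Let $\varphi(0)=1$ and $\varphi(1)=(\nu^2/w)^\sigma$. Then $\|\varphi\|_{1/\sigma}\le1+\nu^2$. Hölder's inequality and (10) give

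$$\|f\|_{1/(1-\sigma)}\ge\frac{\mathrm E[f\varphi]}{1+\nu^2}\ge\frac{1+(\tau-1)A+\nu\tau A}{1+\nu^2}\ge1+(\tau-1)A.$$

The last step uses $\nu^2(1+\tau A)\le\nu\tau A$, which follows from $\tau A>2\nu$ and $\nu\le1/2$. Finally, $\|g\|_{1/(1-\sigma')}\ge1$. □

### C. Proof of Theorem 3

**The instances.** We use two distributions, one for each term of $\beta^*$. Let $\Gamma=C_q$ in the first and $\Gamma=C_x$ in the second. Define

$$G=\ln\frac{\Gamma}{\ln^3\Gamma},\qquad\tau=t\Big(1+\frac3G\Big),\qquad W=\frac1\tau,\qquad w=Wte^{-G},\qquad d_0=\Big\lceil\frac{6G^2\ln n}{wW}\Big\rceil.$$

Draw $y\le z$ in $\{0,1\}^{d_0}$ as in Lemma 4. In the first distribution, $(x^*,q)=(y,z)$. In the second, $(x^*,q)=(z,y)$. The rest of the dataset, $\mathcal D'$, consists of $n-1$ independent vectors with the marginal law of $x^*$.

Consider the $n+1$ support sizes and the $n-1$ inner products of $q$ with points of $\mathcal D'$. Each is binomial with mean at least $6G^2\ln n$. By the Chernoff bound, all are within a factor $1\pm1/G$ of their means, except with probability $4/n$.

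On this event, vectors of density $W$ have at most $10G^2e^G\ln n\le10\Gamma\ln n/\ln\Gamma$ nonzero entries. Vectors of density $w$ have at most $10G^2t\ln n$. For large $C_q$, the hypotheses imply that both sparsity bounds hold and that $d_0\le2ts$. Moreover, every $x\in\mathcal D'$ satisfies

$$q^\top x\le(1+1/G)wWd_0<c(1-1/G)wd_0\le c\cdot q^\top x^*.$$

The index must therefore read $x^*$ with probability at least $1/10-4/n$.

**Applying Lemma 4.** Set

$$\sigma=\frac{\ln t+4/G}{G-8\ln G},\qquad\sigma'=G^{-2}.$$

Then $\sigma=(1+o(1))\ln t/\ln\Gamma$ and $\sigma'=o(\sigma)$. Also, $\sigma+\sigma'$ is bounded away from $1$. For large $G$, the number $\nu=\sigma\sigma'/16$ lies in $[G^{-4},1/G]$. Both conditions in (10) hold, since $w/W=e^{-\Omega(G)}\le\nu$ and

$$(\nu^2/w)^\sigma\ge e^{\sigma(G-8\ln G)}=te^{4/G}\ge\tau(1+\nu).$$

Put $(\sigma_x,\sigma_q)=(\sigma,\sigma')$ in the first distribution and $(\sigma',\sigma)$ in the second. Let $\mu$ be the law of a labeled data point, and let $\mu'$ be the law of $q$. For all measurable sets $A$ and $B$,

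$$\Pr[x^*\in A,\ q\in B]\le\mu(A)^{1-\sigma_x}\mu'(B)^{1-\sigma_q}.\tag{13}$$

To see this, average the indicator of $A$ over the label and apply Lemma 4. The averaged function $f$ takes values in $[0,1]$, so $\|f\|_{1/(1-\sigma_x)}\le(\mathrm Ef)^{1-\sigma_x}$.

**Removing adaptivity.** Let $r$ be the worst-case number of reads. We may assume $r\le n$. Stop every run after $r$ reads. Vectors that violate the sparsity bounds are admitted nowhere, and queries that violate them read nothing.

Condition on the list family, the algorithm's coins and $\mathcal D'$. These are independent of $(x^*,q)$. For each list $i$ and each power of two $\ell$ with $1\le\ell<2r$, define two sets.

- $A_{i\ell}$ consists of the labeled points that list $i$ admits and that are preceded there by fewer than $\ell$ points of $\mathcal D'$.
- $B_{i\ell}$ consists of the queries that, when run on $\mathcal D'$ alone, read list $i$ more than $\ell/2$ times and at most $\ell$ times.

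The runs on $\mathcal D'$ and on $\mathcal D'\cup\{x^*\}$ agree until $x^*$ is read. So if $x^*$ is read, then $x^*\in A_{i\ell}$ and $q\in B_{i\ell}$ for some pair $(i,\ell)$.

Put $J=16(\delta+1)\ln n$, and call a pair *irregular* if $\mu(A_{i\ell})>J\ell/n$. The labels make the order in a list atomless. For an irregular pair, the initial segment of that order with measure $J\ell/n$ contains fewer than $\ell$ points of $\mathcal D'$. Its expected number of points is at least $J\ell/2$. By the Chernoff bound, a given pair is irregular with probability at most $e^{-J\ell/16}\le n^{-\delta-1}$ over $\mathcal D'$.

The point $x^*$ is independent of $\mathcal D'$ and is admitted to at most $n^\delta$ lists in expectation. It therefore lies in a list with an irregular pair with probability at most $\log_2(4n)/n$.

**Counting the reads.** Write $\mu_{i\ell}=\mu(A_{i\ell})$ and $\mu'_{i\ell}=\mu'(B_{i\ell})$. Summing over the pairs that are not irregular,

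$$\sum\ell\,\mu'_{i\ell}\le2r,\qquad\sum\mu_{i\ell}\mu'_{i\ell}\le\frac{2Jr}n,\qquad\mathrm E\sum\mu_{i\ell}\le n^\delta\log_2(4n).$$

Hölder's inequality gives

$$\sum\mu_{i\ell}^{1-\sigma_x}(\mu'_{i\ell})^{1-\sigma_q}\le\Big(\sum\mu_{i\ell}\mu'_{i\ell}\Big)^{1-\sigma_x-\sigma_q}\Big(\sum\mu_{i\ell}\Big)^{\sigma_q}\Big(\sum\mu'_{i\ell}\Big)^{\sigma_x}.$$

Apply (13), take expectations, and use the concavity of $u\mapsto u^{\sigma_q}$. For large $n$,

$$\frac1{20}\le\Big(\frac{2Jr}n\Big)^{1-\sigma_x-\sigma_q}\big(n^\delta\log_2(4n)\big)^{\sigma_q}(2r)^{\sigma_x}.$$

Since $1-\sigma_q$ is bounded away from $0$, this yields

$$r\ge n^{1-(\sigma_x+\delta\sigma_q)/(1-\sigma_q)}\big/(\ln n)^{O(1)}.$$

For the first distribution, the fraction in the exponent is $(1+o(1))\ln t/\ln C_q$. For the second, it is $(1+o(1))\,\delta\ln t/\ln(C_x/t)$. Both bounds apply to the same index, which proves the theorem. □

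## VII. Conclusion

For nonnegative vectors, sparsity alone suffices for approximate MIPS with a query exponent below $1$. SMI achieves this with sorted lists of sampled monomials, and with high probability it is correct on all queries at once. In the range of Theorem 3, its trade-off is optimal to first order among data-independent sorted-list indexes. We leave open whether data-dependent or algebraic structures can do better, and whether the same exponent is possible with deterministic indexing.
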